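# All or Nothing: A Sharp Memory Threshold for Acceleration with Folded Optimizer States

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizer states take up much of the memory used to train large language models. FOAM and related methods therefore store a compressed momentum and correct it with the residual of the current gradient. Their convergence guarantees are also met by plain SGD, which leaves open whether a compressed momentum still accelerates. We show that it does not, for any optimizer that repeats a fixed procedure and is differentiable at rest.

Suppose the optimizer has $d$ weights, makes $p\le\sqrt\kappa$ gradient calls per round with unlimited scratch memory, and carries $k$ numbers between rounds. On smooth strongly convex losses with condition number $\kappa$, the optimal number of gradient calls per digit of accuracy is $\Theta(\sqrt\kappa)$ for $k\ge d$. It is $\Theta(\kappa/p)$ for $k\le\theta d$ with any fixed $\theta<1$, and this is already attained by deleting the momentum after every round. The reason is a counting law: each state variable accelerates essentially at most one direction. When each step uses one gradient, taken at the weights, even $k=d-1$ state variables give at most a 24-fold speed-up over gradient descent, in every dimension.

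## 1. Introduction

Adam stores two numbers for every weight, and reducing this cost has become a central goal in the design of optimizers for large language models (LLMs). Adafactor (Shazeer & Stern, 2018) and Adam-mini (Zhang et al., 2024) remove almost all of the second moment. The main remaining cost is the momentum.

Existing methods compress the momentum in two ways: (i) they restrict the update to a subspace, as GaLore does (Zhao et al., 2024), or (ii) they keep momentum in a subspace and add back the rest of the current gradient. FOAM (Wen et al., 2025) is a particularly simple method of the second kind. It stores the moments of means over fixed blocks of $2^l$ entries, and its reported performance depends little on the fold level $l$.

The accompanying theory gives the non-convex rate of SGD, which needs no state at all. It therefore cannot tell us what the stored numbers are worth. The classical benefit of momentum is to reduce the iteration count from $\kappa$ to $\sqrt\kappa$. One might expect a fraction of a momentum buffer to keep a fraction of this gain, if it were combined with a good enough residual correction. We prove that no such trade-off exists. Our contributions are:

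- **A Counting Law.** An optimizer with $k$ state variables that is stable over a range of loss scales has essentially $d-k$ unaccelerated modes. This holds for every fold and every differentiable correction, even one designed with knowledge of the Hessian's shape (Theorem 4.3).
- **Tight Complexity.** At every fold level $l\ge1$, and for every round length $p\le\sqrt\kappa$, the best folded optimizer is within an absolute constant of one that discards its state (Theorem 4.4).
- **An Exact Threshold.** With one gradient per step, acceleration is possible if and only if $k\ge d$. Below this threshold we bound the speed-up by explicit constants (Theorem 5.1). For $k<d/2$ we also show that the slowdown appears at constant accuracy (Theorem 5.2).

## 2. Related Works

**Table 1.** Gradient calls per digit of accuracy, for round length $p\le\sqrt\kappa$.

| State kept between rounds | Best possible | Source |
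|---|---|---|
| None | $\Theta(\kappa/p)$ | Classical |
| $k\le\theta d$, fixed $\theta<1$ | $\Theta(\kappa/p)$ | **Theorem 4.4** |
| $k\le d-1$, one gradient at the weights | $\Theta(\kappa)$ | **Theorem 5.1** |
| $k\ge d$ | $\Theta(\sqrt\kappa)$ | Classical |

One line of work combines compressed states with a residual step. Besides FOAM, it includes Fira (Chen et al., 2024), Subspace-Momentum (Nguyen & Nguyen, 2025) and SMRC (Yang et al., 2026). The last two also come with guarantees at the non-convex rate of SGD.

The closest lower bounds treat an optimizer as a linear dynamical system. Arjevani et al. (2016) bound the rate through the characteristic polynomial, in terms of the number of stored iterates. Sarlette (2014) shows that a single extra memory slot gives optimal acceleration of symmetric linear maps. Ugrinovskii et al. (2023) derive the optimality of the heavy-ball method from gain-margin theory, and Vernimmen et al. (2026) study limited-memory forms of first-order methods. These works count whole vectors in $\mathbb R^d$. To our knowledge, no tight bound was known for a fraction of a vector. Memory–query lower bounds such as Marsden et al. (2022) concern nonsmooth problems with superlinear memory.

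Another direction accelerates through step sizes alone. Chebyshev cycles of length $p$ do so on quadratics (Young, 1953), so the factor $p$ in our bounds is unavoidable. Altschuler & Parrilo (2023) and Ma & Chen (2026) give upper and lower bounds for long schedules on general convex losses.

Our main proof uses the argument principle in the spirit of the Hermite–Biehler and Mikhailov stability criteria. The new step is to move the frequency and the curvature together along a line. Theorem 5.1(b) borrows the slit-plane conformal map of gain-margin theory (Tannenbaum, 1980) and a spectral form of the Schwarz lemma.

## 3. Motivation and Algorithm

We first recall full and folded momentum, and then define the class of optimizers to which our results apply. Weights are flattened to $W\in\mathbb R^d$. We write $\mathcal F_{\mu,L}$ for the $\mu$-strongly convex, $L$-smooth functions, with $\kappa=L/\mu\ge4$.

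### 3.1 Full Momentum

Nesterov's method stores a vector $S_t\in\mathbb R^d$ and iterates
$$
S_{t+1}=\beta S_t-\tfrac1L\nabla f(W_t+\beta S_t),\qquad W_{t+1}=W_t+S_{t+1},\qquad \beta=\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
For $f\in\mathcal F_{\mu,L}$ and $S_0=0$ it satisfies (Nesterov, 2004, Theorem 2.2.3)
$$
f(W_t)-f^*\le\tfrac{L+\mu}{2}\,(1-\kappa^{-1/2})^t\,\|W_0-W^*\|^2. \tag{1}
$$

### 3.2 Folded Optimizers

Let $\Pi$ replace each block of $2^l$ entries by its mean, and let $R_t=G_t-\Pi G_t$ be the residual of the gradient $G_t$. With a constant learning rate, FOAM is
$$
M_t=\beta_1M_{t-1}+(1-\beta_1)\Pi G_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)(\Pi G_t)^2,
$$
$$
W_{t+1}=W_t-\eta\,\frac{M_t+R_t}{\sqrt{V_t+R_t^2}+\epsilon}.
$$
Both moments are constant on blocks, so each takes $d/2^l$ numbers.

Near the minimizer of an isotropic quadratic, FOAM reduces to gradient descent on $\ker\Pi$. The question is whether a better design avoids this. It could mix the blocks, cycle through several folds, use the weights as storage, or spend extra gradient calls to reconstruct the lost momentum. Algorithm 1 allows all of these.

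> **Algorithm 1: a $(k,p)$-optimizer**
>
> **Input:** weights $W_0\in\mathbb R^d$, state $S_0=0\in\mathbb R^k$, query maps $\mathcal Q_1,\dots,\mathcal Q_p$, update map $\mathcal U$.
>
> **For** rounds $j=0,1,2,\dots$:
> 1. For $i=1,\dots,p$, compute $G_i\leftarrow\nabla f\big(\mathcal Q_i(W_j,S_j,G_1,\dots,G_{i-1})\big)$.
> 2. Set $(W_{j+1},S_{j+1})\leftarrow\mathcal U(W_j,S_j,G_1,\dots,G_p)$.

Memory is restricted only between rounds. Any schedule of learning rates, folds or restarts with period $p$ fits this form.

A determinant calculation in the style of Arjevani et al. (2016) makes a gradual trade-off look plausible. Take a linear method with one gradient at $W$, and let $\Phi(\lambda)$ be its iteration matrix on $\frac\lambda2\|W\|^2$. Then $\det(I-\Phi(\lambda))$ is proportional to $\lambda^d$. If all eigenvalues have modulus at most $\rho<1$ at $\lambda=\mu$ and $\lambda=L$, it follows that
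$$
\frac{1+\rho}{1-\rho}\ge\kappa^{d/(d+k)}.
$$
This exponent falls smoothly from $1$ to $1/2$ as $k$ grows to $d$. We will show that the true exponent stays at $1$ and then jumps.

## 4. Theoretical Results

We make two assumptions on the optimizer.

**Assumption 4.1 (Rest).** With zero state and zero gradients, nothing moves: $\mathcal Q_i(W,0,\dots,0)=W$ and $\mathcal U(W,0,\dots,0)=(W,0)$ for all $W$.

**Assumption 4.2 (Differentiability).** The maps $\mathcal Q_i$ and $\mathcal U$ are differentiable at the origin.

The first assumption prevents the optimizer from knowing the minimizer in advance. Some form of the second is needed because a single real number can encode a whole vector. From now on, every $(k,p)$-optimizer is required to satisfy both.

Our lower bounds use only the linearization at the origin. State coordinates that remain zero in the linearization, such as second moments, therefore need not be counted in $k$. In particular, FOAM with $\epsilon>0$ is covered with $k=d/2^l$ and $p=1$.

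An optimizer **has rate $\rho$** on a loss with minimizer $W^*$ if, for some $c_0$ and all $W_0$ close enough to $W^*$,
$$
\|W_j-W^*\|\le c_0\,\rho^{\,j}\,\|W_0-W^*\|\qquad\text{for all }j\ge0.
$$
The constant and the neighborhood may depend on the loss. The optimizer is **stable** if it has rate $1$.

Fix a loss $f$ with a local minimizer at $0$, at which $\nabla f$ is differentiable. Let $\Phi(\lambda)$ be the Jacobian at the origin of one round on the scaled loss $\lambda f$. The **modes** at $\lambda$ are the eigenvalues, with multiplicity, of the part of $\Phi(\lambda)$ that is reachable from zero state and visible in the weights. Lemma A.1 makes this precise.

**Theorem 4.3 (One state variable per accelerated direction).** *Let $k<d$, and suppose that a $(k,p)$-optimizer is stable on $\lambda f$ for every $\lambda\in[\mu,L]$. Then for every $\alpha\in(0,1]$ and every $\lambda\in[\mu,L]$, more than*
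$$
d-k-\alpha(d+k)
$$
*of its modes $z$ at $\lambda$ satisfy*
$$
|z|\ \ge\ 1-\frac{27\,p^2}{\alpha^2}\cdot\frac{\lambda}{L}.
$$

The leading term $d-k$ is sharp. On an isotropic quadratic, running momentum on $k$ coordinates and gradient descent on the others leaves exactly $d-k$ slow modes.

The optimizer may be designed with full knowledge of $f$, since only the scale $\lambda$ is unknown to it. Aligning the fold with the Hessian, or drawing it at random at initialization, therefore does not avoid the bound.

To state the resulting complexity, let $N(k,p)$ be the infimum of $p/\log(1/\rho)$ over all $\rho<1$ and all $(k,p)$-optimizers that have rate $\rho$ on every loss in $\mathcal F_{\mu,L}$. This is the number of gradient calls needed per factor $e$ of accuracy.

**Theorem 4.4 (All or nothing).** *Let $1\le p\le\sqrt\kappa$. In every dimension $d$,*
$$
\frac1{54}\Big(\frac{d-k}{d+k}\Big)^2\,\frac{\kappa}{p}\ \le\ N(k,p)\ \le\ 32\,\frac\kappa p\qquad\text{if }k<d,
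$$
$$
\frac{\sqrt\kappa}{4}\ \le\ N(k,p)\ \le\ 2\sqrt\kappa\qquad\text{if }k\ge d.
$$
*The first upper bound is attained with $k=0$.*

At every fold level $l\ge1$ we have $(d-k)/(d+k)\ge1/3$. Keeping a folded momentum is then no better than deleting it, up to an absolute constant. To reach the accelerated rate, a folded optimizer needs rounds of length $\Omega(\sqrt\kappa)$, and at that length no state is needed.

The lower bounds use exact gradients. They also apply to the mean iterate of a linear optimizer under zero-mean gradient noise, because on quadratics that mean follows the noiseless recursion.

## 5. Extra Investigation

We examine two further questions: how small the speed-up is in the usual one-gradient setting, and whether the slow modes matter before high accuracy is reached.

**One gradient per step.** Let $\rho_{\rm GD}=\frac{\kappa-1}{\kappa+1}$ be the rate of optimally tuned gradient descent.

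**Theorem 5.1 (Explicit speed-up).** *Let $k<d$, $p=1$ and $\mathcal Q_1(W,S)=W$. Let $\rho<1$.*

*(a) If the optimizer has rate $\rho$ on $\frac\lambda2\|W\|^2$ for all $\lambda\in[\mu,L]$, then*
$$
\kappa\,\frac{1-\rho}{1+\rho}\ \le\ \cot^2\Big(\frac\pi4\cdot\frac{d-k}{d+k}\Big).
$$

*(b) If it has rate $\rho$ on $\frac12W^\top HW$ for all $H$ with $\mu I\preceq H\preceq LI$ and $\operatorname{rank}(H-\mu I)\le2$, then*
$$
\rho\ \ge\ \rho_{\rm GD}^{\,24}.
$$

The left side of (a) equals $1$ for gradient descent. The right side is below $14$, $3.9$ and $2.1$ at fold levels $1$, $2$ and $3$, and it tends to $1$ as the level grows.

Part (b) places the threshold exactly at $k=d$, where the heavy-ball method accelerates on quadratics (Polyak, 1964). Its Hessians consist of a flat bulk and at most two outliers. Its proof needs only one gradient direction that the linearized state ignores, so it also covers any number of buffers fed by the same fold.

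**Constant accuracy.** A slow mode could in principle have negligible amplitude. For fold levels $l\ge2$ we rule this out.

**Theorem 5.2 (No early speed-up).** *In the setting of Theorem 4.3, let $k<d/2$. Put $\alpha=\frac{d-2k}{2(d+k)}$ and $\varepsilon=\frac{27p^2}{\alpha^2\kappa}$, and assume $\varepsilon<1$. There is a unit vector $v$ such that the runs on $\mu f$ started at $W_0=hv$ satisfy*
$$
\liminf_{h\to0}\ \varepsilon\sum_{j\ge0}(1-\varepsilon)^{2j}\,\frac{\|W_j\|^2}{\|W_0\|^2}\ \ge\ \frac\alpha4.
$$

The weights $\varepsilon(1-\varepsilon)^{2j}$ sum to at most one. Suppose the error never exceeds $c_0\|W_0\|$, and its square stays below $\frac\alpha8\|W_0\|^2$ from round $j_0$ on. Then $j_0\ge\alpha/(8c_0^2\varepsilon)$. For fixed $\alpha$ and $c_0$, this is $\Omega(\kappa/p)$ gradient calls.

## 6. Conclusion

We determined how much acceleration a partial momentum buffer can provide to an optimizer that repeats a fixed differentiable procedure. A full buffer gives $\sqrt\kappa$. Any fixed fraction of a buffer gives the same order as none, whatever fold and residual correction are used. This is consistent with the reported success of FOAM in LLM training, but it shows that this success cannot be explained by preserved worst-case acceleration.

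---

# Appendix

## A. Lemmas and Proofs

We write $r(\cdot)$ for the spectral radius, and $\operatorname{Log}$, $\operatorname{Arg}$ for the principal branches. We use two standard facts: $r(X)=\limsup_j|\operatorname{tr}X^j|^{1/j}$, and $|\operatorname{Arg}(1+u)|\le\arcsin|u|$ for $|u|<1$.

On the loss $\lambda f$, the linearization of $G_i$ is a polynomial of degree at most $i$ in $\lambda$, by induction on $i$. Hence $\Phi(\lambda)$ is a real matrix polynomial of degree at most $p$.

Let $J=\binom{I_d}{0}$. Assumption 4.1 gives $\Phi(0)J=J$. By the chain rule, the derivative of $W_0\mapsto W_j$ at $0$ is
$$
D_j(\lambda)=J^\top\Phi(\lambda)^jJ.
$$
Rate $\rho$ on $\lambda f$ therefore implies $\|D_j(\lambda)\|\le c_0\rho^j$.

### A.1 Additional Lemmas

The first lemma is the Kalman decomposition, carried out polynomially in $\lambda$.

**Lemma A.1.** *There exist $n\in[d,d+k]$, a finite set $\mathcal E$, and real matrix polynomials $A,B,C$ of sizes $n\times n$, $n\times d$ and $d\times n$ with the following properties.*

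1. *$CA^jB=D_j$ for all $j\ge0$. In particular, $CB=I$.*
2. *For every complex $\lambda$, the eigenvalues of $A(\lambda)$ are among those of $\Phi(\lambda)$.*
3. *$\dim\ker(I-A(0))\ge d$.*
4. *For $\lambda\notin\mathcal E$, the matrices $\mathcal C=[B,AB,\dots,A^{n-1}B]$ and $\mathcal O=[C;CA;\dots;CA^{n-1}]$ have rank $n$.*
5. *If the optimizer has rate $\rho$ on $\lambda f$ for all $\lambda\in[\mu,L]$, then $r(A(\lambda))\le\rho$ on $[\mu,L]$.*

The modes at $\lambda$ are, by definition, the eigenvalues of $A(\lambda)$.

*Proof.* Let $\mathcal R\subseteq\mathbb R[\lambda]^{d+k}$ consist of the polynomial vectors in the $\mathbb R(\lambda)$-span of the columns of all $\Phi^jJ$. Let
$$
\mathcal N=\{x\in\mathcal R: J^\top\Phi^jx=0\text{ for all }j\ge0\}.
$$
Both modules are $\Phi$-invariant. The modules $\mathcal N$, $\mathcal R/\mathcal N$ and $\mathbb R[\lambda]^{d+k}/\mathcal R$ are finitely generated and torsion-free over a principal ideal domain, so they are free.

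Thus $\mathbb R[\lambda]^{d+k}$ has a basis adapted to $\mathcal N\subseteq\mathcal R$. Its matrix $U$ has a polynomial inverse, and
$$
U^{-1}\Phi U=\begin{pmatrix}*&*&*\\0&A&*\\0&0&*\end{pmatrix},\qquad U^{-1}J=\begin{pmatrix}*\\B\\0\end{pmatrix},\qquad J^\top U=\begin{pmatrix}0&C&*\end{pmatrix}.
$$
This gives items 1 and 2, and $CB=I$ forces $n\ge d$. The identity $\Phi(0)J=J$ gives $A(0)B(0)=B(0)$. Since $B(0)$ has rank $d$, item 3 follows.

By the definitions of $\mathcal R$ and $\mathcal N$ and the Cayley–Hamilton theorem, $\mathcal C$ and $\mathcal O$ have rank $n$ over $\mathbb R(\lambda)$. Each therefore has a nonzero $n\times n$ minor, which gives item 4.

For $\lambda\in[\mu,L]\setminus\mathcal E$, the blocks of $\mathcal OA^j\mathcal C$ are the matrices $D_{j+i}$ with $0\le i\le 2n-2$. By item 4, $\|A^j\|=O(\rho^j)$, so $r(A(\lambda))\le\rho$. Continuity extends this to all of $[\mu,L]$. ∎

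The next lemma extends stability on an interval to a bound at complex curvatures.

**Lemma A.2.** *Suppose $r(A(\lambda))\le\rho$ on $[a,L]$, where $a<L$. For $\nu\in\mathbb C$, put $x=\frac{L+a-2\nu}{L-a}$, and define $g\ge0$ by $\cosh g=\frac12(|x-1|+|x+1|)$. Then $r(A(\nu))\le\rho\,e^{pg}$.*

*In particular, if $\rho\le1$ and $0<a\le L/(27p^2)$, then $r(A(\nu))<8$ whenever $|\nu|\le L/p^2$.*

*Proof.* By item 2 of Lemma A.1, the eigenvalues of $A(\nu)$ are $O(|\nu|^p)$ at infinity. Hence $\operatorname{tr}A(\nu)^j$ is a polynomial of degree at most $pj$. It is bounded by $n\rho^j$ on $[a,L]$.

Bernstein's inequality states that a polynomial of degree at most $m$, bounded by $1$ on $[-1,1]$, has modulus at most $e^{mg}$ at $x$. Thus $|\operatorname{tr}A(\nu)^j|\le n\rho^je^{pjg}$. Taking $j$-th roots proves the first claim.

For the second claim, $1+g^2/2\le\cosh g\le1+|x-1|$, and
$$
|x-1|=\frac{2|\nu-a|}{L-a}\le\frac{28}{13p^2}.
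$$
Therefore $pg\le\sqrt{56/13}<\log8$. ∎

**Lemma A.3.** *Let $Q$ be a holomorphic $d\times d$ matrix function on the unit disk, with $Q(0)=I$ and $Q'(0)$ real. Suppose that $O^\top Q(y)O$ has no eigenvalue in $(-\infty,0]$, for every $y$ and every real $O$ with one or two orthonormal columns. Then $\|Q'(0)\|\le4(1+\sqrt2)$.*

*Proof.* The function $\varphi(w)=(\sqrt w-1)/(\sqrt w+1)$ maps $\mathbb C\setminus(-\infty,0]$ into the unit disk, with $\varphi(1)=0$ and $\varphi'(1)=1/4$.

Put $X=O^\top Q'(0)O$. For $j\ge1$, the holomorphic function $\operatorname{tr}\big[\varphi(O^\top Q(y)O)^j\big]$ is bounded by $2$, and its coefficient of $y^j$ is $\operatorname{tr}(X/4)^j$. Cauchy's estimate gives $r(X)\le4$.

Taking one column shows that the symmetric part of $Q'(0)$ has norm at most $4$. With two columns, write
$$
X=X_{\rm s}+\begin{pmatrix}0&b\\-b&0\end{pmatrix},
$$
where $X_{\rm s}$ is symmetric. Then $b^2=\det X-\det X_{\rm s}\le16+16$. Maximizing over $O$ bounds the norm of the skew part of $Q'(0)$ by $4\sqrt2$. ∎

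### A.2 Proof of Theorem 4.3

We compute the argument of one determinant in two ways. If all $n$ modes were fast, this argument would turn by about $n\pi/2$ along a real segment. Only $n-d$ zeros are available to turn it, and each contributes at most $\pi$.

Fix $\lambda$ and $\alpha$. Set
$$
\Lambda=\frac L{p^2},\qquad t_0=\frac\lambda\Lambda,\qquad \varepsilon=\frac{27t_0}{\alpha^2},\qquad k'=n-d.
$$
If $\varepsilon\ge1$, all $n\ge d$ modes satisfy the claimed inequality. Assume therefore that $\varepsilon<1$, so $t_0<1/27$. Note that $k'\le k<d$, so $k'\le n/2$.

Let $w_1(t),\dots,w_n(t)$ be the eigenvalues of $I-A(\Lambda t)$. We use only symmetric functions of them, so no continuous labeling is needed. Lemmas A.1 and A.2 give
$$
|w_j(t)|<9\quad(|t|\le1),\qquad\qquad |1-w_j(t)|\le1\quad(t_0\le t\le1). \tag{2}
$$
Put $\omega=9/\sin(\pi\alpha/6)$. By concavity of the sine, $18\le\omega\le18/\alpha$. Define the polynomial
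$$
\psi(t)=\det\big(I-A(\Lambda t)+\mathrm i\omega tI\big)=\prod_{j=1}^n\big(w_j(t)+\mathrm i\omega t\big).
$$

**Step 1: counting zeros.** By (2), $\psi$ has no zeros with $9/\omega\le|t|\le1$. On the unit circle,
$$
\psi(t)=(\mathrm i\omega t)^n e^{h(t)},\qquad h(t)=\sum_j\operatorname{Log}\Big(1+\frac{w_j(t)}{\mathrm i\omega t}\Big),
$$
and $h$ is continuous and single-valued. By the argument principle, $\psi$ has exactly $n$ zeros $\tau_1,\dots,\tau_n$ in the unit disk, and all satisfy $|\tau_j|<9/\omega$.

At $t=0$, the matrix defining $\psi$ has a kernel of dimension at least $d$. After a constant change of basis, $d$ of its columns are therefore divisible by $t$. So $t^d$ divides $\psi$, and at most $k'$ of the $\tau_j$ are nonzero.

**Step 2: the zero-free factor.** Write
$$
\psi(t)=e^{q(t)}\prod_j(t-\tau_j),
$$
with $q$ holomorphic near the closed unit disk. After adding a constant in $2\pi\mathrm i\mathbb Z$ to $q$, we have
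$$
q(t)=n\operatorname{Log}(\mathrm i\omega)+h(t)-\sum_j\operatorname{Log}(1-\tau_j/t)\qquad(|t|=1). \tag{3}
$$
Apart from the first term, the right side contains at most $n+k'\le3n/2$ nonzero logarithms. Each has imaginary part at most $\arcsin(9/\omega)=\pi\alpha/6$ in absolute value. The minimum principle for harmonic functions gives
$$
\operatorname{Im}q(t)\ \ge\ \frac{n\pi}2-\frac{n\pi\alpha}4\qquad(|t|\le1). \tag{4}
$$

**Step 3: following the argument along the real axis.** For $t\in[t_0,1]$, the disk $|1-w|\le1$ lies in the closed right half-plane and does not contain $-\mathrm i\omega t$. By (2), every factor $w_j(t)+\mathrm i\omega t$ is therefore nonzero and has nonnegative real part. Hence
$$
\Theta(t)=\sum_j\operatorname{Arg}\big(w_j(t)+\mathrm i\omega t\big)
$$
is a continuous argument of $\psi$ on $[t_0,1]$.

Since $\psi$ does not vanish on this segment, every real $\tau_j$ is smaller than $t_0$. So $\operatorname{Im}q(t)+\sum_j\operatorname{Arg}(t-\tau_j)$ is another continuous argument of $\psi$ there. By (3), both equal $n\pi/2+\operatorname{Im}h(1)$ at $t=1$, so they agree on the whole segment.

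A zero at the origin contributes $0$ to the second expression, and any other zero contributes at least $-\pi$. With (4), this gives
$$
\Theta(t_0)\ \ge\ \frac{n\pi}2-\frac{n\pi\alpha}4-k'\pi. \tag{5}
$$

**Step 4: counting slow modes.** Let $m$ be the number of indices with $|w_j(t_0)|\le\varepsilon$. Each contributes at most $\pi/2$ to $\Theta(t_0)$.

Every other $w=w_j(t_0)$ satisfies $\omega t_0/|w|\le2\alpha/3$, so
$$
\operatorname{Arg}(w+\mathrm i\omega t_0)=\operatorname{Arg}w+\operatorname{Arg}(1+\mathrm i\omega t_0/w)\le\operatorname{Arg}w+\arcsin(2\alpha/3).
$$
These remaining eigenvalues lie in the right half-plane and are closed under conjugation, so their arguments sum to zero. Moreover, $2\alpha/3<\alpha/\sqrt2\le\sin(\pi\alpha/4)$. Thus
$$
\Theta(t_0)\ <\ \frac{m\pi}2+\frac{n\pi\alpha}4. \tag{6}
$$

Combining (5) and (6) yields
$$
m>n-2k'-\alpha n=d-k'-\alpha n\ge d-k-\alpha(d+k).
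$$
Each of these $m$ indices gives a mode $z=1-w_j(t_0)$ with $|z|\ge1-\varepsilon$. ∎

### A.3 Proof of Theorem 4.4

**Lower bounds.** Take $f=\frac12\|W\|^2$, and suppose the optimizer has rate $\rho<1$ on $\mathcal F_{\mu,L}$.

Since $A(0)$ has eigenvalue $1$, Lemma A.2 with $a=\mu$ and $\nu=0$ gives
$$
1\le\rho\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^p.
$$
For every $k$, it follows that
$$
\frac{p}{\log(1/\rho)}\ge\frac{\sqrt\kappa-1}2\ge\frac{\sqrt\kappa}4. \tag{7}
$$

Now let $k<d$ and $\gamma=(d-k)/(d+k)$. Theorem 4.3 with $\alpha=\gamma$ and $\lambda=\mu$ provides at least one mode of modulus at least $1-\varepsilon$, where $\varepsilon=27p^2/(\gamma^2\kappa)$. By Lemma A.1, $\rho\ge1-\varepsilon$.

If $\varepsilon\le1/2$, then $\log(1/\rho)\le2\varepsilon$, which is the claimed bound. Otherwise $p>\gamma\sqrt{\kappa/54}$. In that case $\gamma^2\kappa/(54p)<\sqrt{\kappa/54}$, and (7) suffices.

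**Upper bound for $k\ge d$.** Let each round consist of $p$ steps of the method in Section 3.1. By (1) and strong convexity, it has rate $(1-\kappa^{-1/2})^{p/2}$. Hence $N(k,p)\le2\sqrt\kappa$.

**Upper bound for $k=0$.** We restart the accelerated method in every round, in the form given by Tseng (2008). Let $a_0=1$ and define $a_{i+1}>0$ by $(1-a_{i+1})/a_{i+1}^2=1/a_i^2$, so that $a_i\le2/(i+2)$. Starting from $X_0=Z_0=W$, set
$$
Y_i=(1-a_i)X_i+a_iZ_i,\qquad Z_{i+1}=Z_i-\frac{\nabla f(Y_i)}{a_iL},\qquad X_{i+1}=(1-a_i)X_i+a_iZ_{i+1},
$$
and return $W^+=X_p$.

For $f\in\mathcal F_{\mu,L}$ and any point $U$, smoothness and convexity give
$$
\begin{aligned}
f(X_{i+1})&\le(1-a_i)f(X_i)+a_if(U)+a_i\langle\nabla f(Y_i),Z_{i+1}-U\rangle+\tfrac{La_i^2}2\|Z_{i+1}-Z_i\|^2\\
&=(1-a_i)f(X_i)+a_if(U)+\tfrac{La_i^2}2\big(\|Z_i-U\|^2-\|Z_{i+1}-U\|^2\big).
\end{aligned}
$$
Subtract $f(U)$, divide by $a_i^2$ and sum over $i<p$. This gives
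$$
f(W^+)\le f(U)+\frac{2L}{p^2}\|W-U\|^2.
$$
Choose $U=(1-s)W+sW^*$ with $s=p^2/(8\kappa)$. By convexity and strong convexity,
$$
f(W^+)-f^*\le\Big(1-s+\frac{4\kappa s^2}{p^2}\Big)\big(f(W)-f^*\big)=\Big(1-\frac{p^2}{16\kappa}\Big)\big(f(W)-f^*\big).
$$
The method therefore has rate $e^{-p^2/(32\kappa)}$, and $N(k,p)\le N(0,p)\le32\kappa/p$. ∎

### A.4 Proof of Theorem 5.1

**Part (a).** Suppose $|1-w|\le\rho$ and $s>0$. The angle $\phi=\operatorname{Arg}(w+\mathrm is)+\operatorname{Arg}(\bar w+\mathrm is)$ lies in $(0,\pi)$, and
$$
\cot\phi=\frac1{2s}\Big(\frac{|w|^2}{\operatorname{Re}w}-\frac{s^2}{\operatorname{Re}w}\Big).
$$
Both $\operatorname{Re}w$ and $|w|^2/\operatorname{Re}w=1/\operatorname{Re}(1/w)$ lie in $[1-\rho,1+\rho]$. Hence $\phi$ lies between its values at $w=1+\rho$ and $w=1-\rho$:
$$
\arctan\frac s{1+\rho}\le\frac\phi2\le\arctan\frac s{1-\rho}. \tag{8}
$$

For $\omega>0$, consider $\det(I-A(\lambda)+\mathrm i\omega\lambda I)$. Since $p=1$, this polynomial has degree at most $n$. It is divisible by $\lambda^d$ and has no zero on $[\mu,L]$. Its argument therefore increases by at most $(n-d)\pi$ along that interval.

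Apply (8) to the eigenvalues of the real matrices $I-A(L)$ and $I-A(\mu)$. This gives
$$
\arctan\frac{\omega L}{1+\rho}-\arctan\frac{\omega\mu}{1-\rho}\ \le\ \frac{(n-d)\pi}{n}\ \le\ \frac{k\pi}{d+k}.
$$
Put $\sigma=\kappa(1-\rho)/(1+\rho)$, and choose $\omega$ so that the two fractions on the left are $\sigma^{1/2}$ and $\sigma^{-1/2}$. The left side becomes $\pi/2-2\arctan\sigma^{-1/2}$. Rearranging proves (a).

**Part (b).** By Assumption 4.1, the linearized optimizer has the form
$$
W^+=W+ES-K_0G,\qquad S^+=\Gamma S+FG,
$$
where $F$ is $k\times d$. Put $K(x)=K_0-xE(I-x\Gamma)^{-1}F$.

For each Hessian $H$ in the statement, let $R_H(x)=\sum_jD_jx^j$, where $D_j$ is the derivative of $W_0\mapsto W_j$ at $0$. The rate assumption makes $R_H$ holomorphic on the disk $|x|<1/\rho$, which contains $1$. For small $x$, the recursion gives
$$
R_H(x)=\big((1-x)I+xK(x)H\big)^{-1}.
$$
The function $T_H=(I-(1-x)R_H)H^{-1}$ is holomorphic on the same disk, and equals $xR_HK$ for small $x$. Write $R=R_{\mu I}$ and $T=T_{\mu I}$. Then
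$$
T(0)=0,\qquad T(1)=I/\mu,\qquad T'(0)=K_0,\qquad T'(1)=R(1)/\mu. \tag{9}
$$

*The rate bounds both derivatives.* Let $Z=H-\mu I$. For small $x$ we have $I+TZ=RR_H^{-1}$ and $I-T_HZ=R_HR^{-1}$. By analytic continuation, $(I-T_HZ)(I+TZ)=I$ on the whole disk.

Take $Z=sOO^\top$, where $0<s\le L-\mu$ and $O$ has one or two orthonormal columns. Then $\det(I+sO^\top TO)\ne0$ on the disk. So the function
$$
P=I+(L-\mu)T
$$
has the property that $O^\top PO$ has no eigenvalue in $(-\infty,0]$. Also, $P(0)=I$ and $P(1)=\kappa I$.

Apply Lemma A.3 to $y\mapsto P(y/\rho)$ and to $y\mapsto\kappa^{-1}P\big(\frac{y+\rho}{\rho(1+\rho y)}\big)$. With $c=4(1+\sqrt2)$, we obtain
$$
\|P'(0)\|\le c\rho,\qquad\|P'(1)\|\le\frac{c\kappa\rho}{1-\rho^2}. \tag{10}
$$

*A direction ignored by the state links them.* Since $k<d$, there is $v\ne0$ with $Fv=0$. Then $K(x)v=K_0v$, so
$$
v=R(x)\big((1-x)v+x\mu K_0v\big)
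$$
for small $x$, and hence on the whole disk. Setting $x=1$ and using (9) gives $P'(1)P'(0)v=(\kappa-1)^2v$.

Together with (10) and $c^2<96$, this yields
$$
\rho^{-2}-1\ \le\ \frac{c^2\kappa}{(\kappa-1)^2}\ \le\ 24\,(\rho_{\rm GD}^{-2}-1).
$$
Bernoulli's inequality now gives $\rho^{-2}\le\rho_{\rm GD}^{-48}$. ∎

### A.5 Proof of Theorem 5.2

First take $\lambda\in(\mu,L)\setminus\mathcal E$ so close to $\mu$ that $\varepsilon_\lambda=\varepsilon\lambda/\mu<1$. Put $b=1-\varepsilon_\lambda$, and evaluate $A,B,C$ at $\lambda$.

Let $\mathcal V$ be the real invariant subspace of $A$ belonging to its eigenvalues of modulus at least $b$. By Theorem 4.3, its dimension $m$ exceeds $d/2$. Therefore
$$
\dim(\mathcal V\cap\operatorname{range}B)\ge m+d-n\ge m-k>\alpha(d+k)\ge\alpha m.
$$

Define $|x|_*^2=\sum_{j\ge0}b^{2j}\|CA^jx\|^2$. This is a Euclidean norm, because $r(A)\le1$ and $\mathcal O$ has rank $n$. It satisfies
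$$
\|Cx\|^2=|x|_*^2-b^2|Ax|_*^2.
$$
Choose a basis $x_1,\dots,x_m$ of $\mathcal V$ that is orthonormal for this norm and extends a basis of $\mathcal V\cap\operatorname{range}B$. The squared Hilbert–Schmidt norm of an operator is at least the sum of the squared moduli of its eigenvalues. Hence
$$
\sum_i\|Cx_i\|^2=m-b^2\sum_i|Ax_i|_*^2\le m(1-b^4)\le4m\varepsilon_\lambda.
$$
Some basis vector $x_i=Bu$ therefore has $\|Cx_i\|^2\le4\varepsilon_\lambda/\alpha$. Here $Cx_i=u$ and $\sum_jb^{2j}\|D_ju\|^2=1$, so
$$
\Big\|\,\varepsilon_\lambda\sum_{j\ge0}(1-\varepsilon_\lambda)^{2j}D_j(\lambda)^\top D_j(\lambda)\Big\|\ \ge\ \frac\alpha4.
$$

The matrix inside the norm is continuous in $\lambda$ at $\mu$, because $r\big((1-\varepsilon)A(\mu)\big)<1$. The inequality thus holds at $\lambda=\mu$ as well. Let $v$ be a top unit eigenvector there. Since $W_j/h\to D_j(\mu)v$ for every $j$, Fatou's lemma gives the claim. ∎

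## B. Future Works

The following questions are not settled here.

- For $p>1$, our bounds match only when $k/d$ stays away from $1$. We do not know whether the factor $\big(\frac{d-k}{d+k}\big)^2$ in Theorem 4.4 can be removed, as it can in the setting of Theorem 5.1(b).
- The model excludes aperiodic schedules, and operations that are not differentiable at rest, such as exact sign updates or refreshing a subspace by SVD. Long schedules accelerate on quadratics without any state, so a lower bound covering them would need non-quadratic losses.
- Our lower bounds require stability over a range of loss scales, or over all orientations of the outliers. They leave room for folded momentum to help on narrower classes of losses, and identifying those classes for language models is open.
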